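# A Short Proof of the Consistency of HSIC under Relational Weak Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel independence tests on networks rely on their statistic converging even though the observations depend on one another. Ahsan, Fatemi, Arbour and Zheleva (2022) state that the empirical Hilbert-Schmidt independence criterion (HSIC) of weakly dependent attributes on a bounded-degree graph converges to its population value. Their argument goes through a limit law for degenerate $V$-statistics. We prove the theorem from one scalar variance bound and the density of Lipschitz functions, with no spectral decomposition, central limit theorem or ergodic theorem. The proof covers the null and the alternative together and requires no rate of decay of dependence. We also treat neighborhood kernel means, and give examples showing why certain conditions left implicit in the original statements are needed.

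## 1 Introduction

Consistency is the first property one asks of a measure of dependence. For independent observations it follows from the law of large numbers. In a network, attributes of nearby nodes may be strongly dependent, and there is usually no time shift along which to average.

**Example 1.** *A survey records the smoking and exercise habits of every member of a friendship network. Friends behave alike, while people far apart are nearly independent. Does the dependence measured between the two habits approach its true value as the survey grows?*

Theorem 1 of Ahsan et al. (2022) answers this question for HSIC. Their proof has three stages. First, it expands the core of a degenerate $V$-statistic by Mercer's theorem and bounds the remainder by coupling. Second, it applies a central limit theorem to the truncated expansion and removes the truncation. Third, it writes HSIC as a $V$-statistic of order four. This machinery is designed to describe fluctuations under independence, which is more than consistency requires.

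We use instead that HSIC is a continuous function of three sample means. Averaging is a contraction in $L_1$, so convergence of sample means needs checking only on a dense class of functions. Lipschitz functions provide such a class, and their covariances are exactly what weak dependence controls.

This note provides 1) a short, self-contained proof of the theorem, 2) a proof of its relational corollary under a corrected hypothesis, and 3) examples that explain the hypotheses.

## 2 Related Work

HSIC is due to Gretton et al. (2005). Chwialkowski et al. (2014) analyze it for $\tau$-dependent time series using the $V$-statistic theory of Leucht and Neumann (2013). Ahsan et al. (2022) adapt that approach to graphs, and we know of no other proof of their theorem.

The closest result is Theorem 1 of Diz-Castro et al. (2026), which gives almost sure consistency for stationary ergodic sequences. We use the same representation of HSIC as a squared norm and the same first-moment conditions. Kroll (2022) obtains the analogue for distance covariance from Birkhoff's theorem. However, ergodicity is not available under our hypotheses, even when the graph is a path (Case 3 in Section 5).

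Chérief-Abdellatif and Alquier (2022) bound the error of an empirical kernel mean through covariances in the feature space. They assume a bounded kernel and summability of a coefficient defined by that kernel. Following their route would require the additional step of controlling this coefficient by scalar Lipschitz covariances. Steinwart et al. (2009, Lemma 4.5) pass from scalar to Hilbert-valued laws of large numbers using compactness and the approximation property; see also Massiani et al. (2024). For identically distributed observations, a triangle inequality replaces both steps.

Neither of our two ingredients is new. Splitting a variance into near and far pairs is standard, and correlation decay on graphs is used to prove laws of large numbers by Kojevnikov et al. (2021) and Lacker et al. (2019). Reducing a vector-valued law of large numbers to a scalar one by approximation goes back to Mourier (1953). Our contribution is to show that these two steps suffice for the network theorem.

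## 3 Problem Definition

Let $G$ be an undirected graph with shortest-path distance $d$, where $d=\infty$ between components. Each node $v$ carries attributes $Z_v=(X_v,Y_v)$. These take values in a product $S=\mathcal X\times\mathcal Y$ of separable metric spaces, equipped with the sum metric $\rho$. We observe a deterministic set $V_n$ of $n$ nodes, such as the first $n$ nodes of a breadth-first search.

**B1.** The graph is nonrandom and its degrees are at most a constant $\Delta\ge2$.

**B2.** All the $Z_v$ have the same law $P$.

For a function $F$ on $S$, write
$$P_nF=\frac1n\sum_{v\in V_n}F(Z_v),\qquad PF=\int F\,dP .$$

Let $k,l$ be kernels on $\mathcal X,\mathcal Y$ with Borel feature maps $\phi,\psi$ into separable Hilbert spaces. Every continuous kernel qualifies. We regard $\phi$ and $\psi$ as functions on $S$.

**Definition 1 (HSIC).** The population criterion is defined when $\|\phi\|$, $\|\psi\|$ and $\|\phi\|\|\psi\|$ are $P$-integrable. We assume this throughout and set
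$$
\mathrm{HSIC}=\|P(\phi\otimes\psi)-P\phi\otimes P\psi\|^2,\qquad
\mathrm{HSIC}_n=\|P_n(\phi\otimes\psi)-P_n\phi\otimes P_n\psi\|^2. \tag{1}
$$

Equivalently,
$$\mathrm{HSIC}_n=\big\|P_n\big[(\phi-P_n\phi)\otimes(\psi-P_n\psi)\big]\big\|^2. \tag{2}$$
Expanding (2) gives the usual estimator $n^{-2}\operatorname{trace}(K_XHK_YH)$, where $K_X,K_Y$ are the kernel matrices and $H=I-\frac1n\mathbf 1\mathbf 1^\top$. Expanding (1) gives the $V$-statistic $n^{-4}\sum_{s,t,u,v\in V_n}h(Z_s,Z_t,Z_u,Z_v)$, whose *core* $h$ is the symmetrization of
$$k(x_1,x_2)\,[\,l(y_1,y_2)+l(y_3,y_4)-2l(y_2,y_3)\,].$$

## 4 Consistency of the Independence Criterion

We first specify the notion of dependence, and then state the results for propositional and relational variables.

### 4.1 Weak Dependence

Let $\mathcal G(S)$ be the set of $1$-Lipschitz functions $S\to[0,1]$.

**Definition 2.** For $r\ge1$, the weak-dependence coefficient is
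$$\tau_r=\sup_{d(u,v)\ge r}\ \sup_{g\in\mathcal G(S)}\operatorname{Cov}\big(g(Z_u),g(Z_v)\big),$$
with $\tau_r=0$ if there are no such pairs.

**B3.** $\tau_r\to0$ as $r\to\infty$.

The graph may also vary with $n$, provided that $\Delta$ and $P$ stay fixed and the supremum runs over all the graphs.

Assumptions B1–B3 follow from those of Ahsan et al., applied, as in their proof, to the paired observations. Their A5 and A6 give B1. The stationarity in their A4 gives B2. The condition $\sum_r r^2\sqrt{\tau_r}<\infty$ in A4 gives B3, with their A3 covering nodes in different components. Here we follow their prose where the displays have misprints: the separation is *at least* $r$, and the series is *finite*. We have also normalized the Lipschitz functions, as one must for the supremum to be finite.

Their appendix uses a coupling form of the coefficient, which implies B3 as well. Indeed, if $\tilde Z_v$ is a copy of $Z_v$ independent of $Z_u$, then for $g\in\mathcal G(S)$,
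$$\operatorname{Cov}(g(Z_u),g(Z_v))=E\big[g(Z_u)\,(g(Z_v)-g(\tilde Z_v))\big]\le E\rho(Z_v,\tilde Z_v).$$

### 4.2 Propositional and Relational Variables

**Theorem 1.** *Under B1–B3, $|\mathrm{HSIC}_n-\mathrm{HSIC}|\to0$ in probability, and hence in distribution. Moreover,*
$$E\,|\mathrm{HSIC}_n-\mathrm{HSIC}|\longrightarrow0$$
*if the kernels are bounded or, more generally, if either of the following holds:*

*(i) $E\,k(X_v,X_v)^2+E\,l(Y_v,Y_v)^2<\infty$;*

*(ii) the core $h$ is Lipschitz and $E\rho(Z_v,z_0)<\infty$ for some $z_0\in S$.*

The original statement asserts convergence both in distribution and in $L_1$, and lists no conditions on the kernels. We obtain the first whenever the population criterion is defined. The second is false without some tail condition (Case 1 below). Condition (ii) is the setting of the original proof, which uses a Lipschitz core and integrable observations. Condition (i) includes the RBF kernel of the original experiments.

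For relational variables, suppose that no node is isolated and that the edge weights $A_{vu}$ are bounded, as in their A1 and A2. The neighborhood kernel mean is
$$\mu_v=\sum_u w_{vu}\,\phi(X_u),\qquad w_{vu}=A_{vu}/\deg(v).$$
Let $\overline{\mathrm{HSIC}}_n$ be the empirical criterion with $\mu_v$ in place of $\phi(X_v)$. Let $\theta_n$ be the population criterion of the features $(\mu_I,\psi(Y_I))$, where $I$ is uniform on $V_n$ and independent of the data. If the pairs $(\mu_v,Y_v)$ are identically distributed, then $\theta_n$ does not depend on $n$.

This statistic couples attributes across edges, so the relevant coefficient is
$$\bar\tau_r=\sup\operatorname{Cov}\big(g(X_u,Y_v),\,g(X_{u'},Y_{v'})\big).$$
The supremum is over $g\in\mathcal G(S)$ and edges $uv$, $u'v'$ with $d(v,v')\ge r$.

**Corollary 1.** *Under B1–B3 and (i), if $\bar\tau_r\to0$, then $E|\overline{\mathrm{HSIC}}_n-\theta_n|\to0$.*

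The hypothesis on $\bar\tau_r$ does not appear in the original corollary. Case 3 shows that decay of $\tau_r$ alone is not enough.

Both proofs are in the Appendix. They rest on the inequality $\operatorname{Var}(P_ng)\le\Delta^r/n+\tau_r$. We send $n$ to infinity before $r$, so the growth of neighborhoods never has to be balanced against the decay of dependence.

## 5 Three Cases of Failure

In each case $G$ is the path on $\mathbb Z$, $V_n=\{1,\dots,n\}$, the kernels are linear, and $(Z_v)$ is strictly stationary. The criterion is then a squared covariance.

**Case 1: $L_1$ convergence needs a tail condition.** Let $X_v=Y_v$ be i.i.d. with finite variance and infinite fourth moment. Then B1–B3 hold and $\mathrm{HSIC}$ is finite. For $n\ge2$ the sample variance is at least $(X_1-X_2)^2/(2n)$, so $E\,\mathrm{HSIC}_n=\infty$.

In the next two cases, the $X_v$ and $X'_v$ are independent uniform signs, and $\xi$ is an independent uniform element of $\{0,1\}$.

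**Case 2: weak dependence must hold for the pair.** Let $Y_v=\xi X_v+(1-\xi)X'_v$. Each of $(X_v)$ and $(Y_v)$ is i.i.d. However, $\mathrm{HSIC}_n\to\xi$ in probability, whereas $\mathrm{HSIC}=1/4$.

**Case 3: the relational statistic needs more than B3.** Let $Y_v=\xi X_{v+1}+(1-\xi)X'_v$. Given either value of $\xi$, the variables $Z_u$ and $Z_v$ are independent and uniform on $\{\pm1\}^2$ whenever $|u-v|\ge2$. Hence $\tau_r=0$ for $r\ge2$, and Theorem 1 applies.

On the other hand, $\mu_v=(X_{v-1}+X_{v+1})/2$, and its sample covariance with $Y_v$ tends to $\xi/2$. Thus the process is not ergodic, and $\overline{\mathrm{HSIC}}_n\to\xi/4$ in probability while $\theta_n=1/16$.

## 6 Conclusion

Consistency of HSIC on a bounded-degree network follows from a scalar variance bound and approximation. Dependence may decay arbitrarily slowly, and the kernels need not be continuous. The limit law of the rescaled statistic, which is the subject of the auxiliary Theorem 2 of Ahsan et al., is a separate question. We neither use nor prove it.

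## References

- R. Ahsan, Z. Fatemi, D. Arbour and E. Zheleva. Non-parametric inference of relational dependence. *UAI*, 2022. arXiv:2207.00163.
- P. Billingsley. *Convergence of Probability Measures*, 2nd edition. Wiley, 1999.
- B.-E. Chérief-Abdellatif and P. Alquier. Finite sample properties of parametric MMD estimation: robustness to misspecification and dependence. *Bernoulli*, 2022. arXiv:1912.05737.
- K. Chwialkowski, D. Sejdinovic and A. Gretton. A wild bootstrap for degenerate kernel tests. *NIPS*, 2014.
- D. Diz-Castro, M. Febrero-Bande and W. González-Manteiga. Kernel-based independence and mean independence tests for weakly dependent data. arXiv:2604.28104, 2026.
- A. Gretton, O. Bousquet, A. Smola and B. Schölkopf. Measuring statistical dependence with Hilbert-Schmidt norms. *ALT*, 2005.
- D. Kojevnikov, V. Marmer and K. Song. Limit theorems for network dependent random variables. *Journal of Econometrics*, 2021. arXiv:1903.01059.
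- M. Kroll. Asymptotic behaviour of the empirical distance covariance for dependent data. *Journal of Theoretical Probability*, 2022. arXiv:2007.08936.
- D. Lacker, K. Ramanan and R. Wu. Local weak convergence for sparse networks of interacting processes. arXiv:1904.02585, 2019.
- A. Leucht and M. H. Neumann. Dependent wild bootstrap for degenerate U- and V-statistics. *Journal of Multivariate Analysis*, 2013.
- P.-F. Massiani, S. Trimpe and F. Solowjow. On the consistency of kernel methods with dependent observations. arXiv:2406.06101, 2024.
- E. Mourier. Éléments aléatoires dans un espace de Banach. *Annales de l'Institut Henri Poincaré*, 1953.
- I. Steinwart, D. Hush and C. Scovel. Learning from dependent observations. *Journal of Multivariate Analysis*, 2009. arXiv:0707.0303.

## Appendix A: Proofs

### A.1 Sample Means under Relational Weak Dependence

Let $\mathcal H$ be a separable Hilbert space. The first lemma is a textbook fact, included for completeness.

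**Lemma 1.** *Let $P$ be a Borel probability measure on a metric space $(S,\rho)$, and let $1\le p<\infty$. Finite sums $\sum_jg_je_j$ with $g_j\in\mathcal G(S)$ and $e_j\in\mathcal H$ are dense in $L_p(P;\mathcal H)$.*

*Proof.* Simple functions are dense, so it suffices to approximate the indicator of a Borel set. Every Borel set contains closed sets of arbitrarily close measure (Billingsley, 1999, Theorem 1.1). We may therefore take the set to be a nonempty closed set $K$. The functions $(1-m\rho(\cdot,K))_+$, $m\ge1$, are multiples of members of $\mathcal G(S)$ and decrease to $\mathbf 1_K$. Dominated convergence finishes the proof. ∎

**Lemma 2.** *Under B1–B3, $E\|P_nF-PF\|\to0$ for every $F\in L_1(P;\mathcal H)$.*

*Proof.* Let $g\in\mathcal G(S)$. At most $1+\Delta+\dots+\Delta^{r-1}\le\Delta^r$ nodes lie at distance less than $r$ from a given node. In the following sum, such pairs contribute at most $1$ each and all other pairs at most $\tau_r$ each:
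$$E(P_ng-Pg)^2=\frac1{n^2}\sum_{u,v\in V_n}\operatorname{Cov}\big(g(Z_u),g(Z_v)\big)\le\frac{\Delta^r}{n}+\tau_r. \tag{3}$$
Letting $n\to\infty$ and then $r\to\infty$ gives $E|P_ng-Pg|\to0$.

Given $\varepsilon>0$, use Lemma 1 to choose $F'=\sum_jg_je_j$ with $P\|F-F'\|\le\varepsilon$. By B2, also $E\,P_n\|F-F'\|\le\varepsilon$ for every $n$. Therefore
$$E\|P_nF-PF\|\le2\varepsilon+\sum_j\|e_j\|\,E|P_ng_j-Pg_j|.$$
The finite sum tends to zero, and $\varepsilon$ was arbitrary. ∎

### A.2 Proof of Theorem 1

Apply Lemma 2 to $\phi$, $\psi$ and $\phi\otimes\psi$. The map $(C,a,b)\mapsto\|C-a\otimes b\|^2$ is continuous, so (1) gives $\mathrm{HSIC}_n\to\mathrm{HSIC}$ in probability. If the kernels are bounded, then $\mathrm{HSIC}_n$ is uniformly bounded, and the convergence holds in $L_1$.

It remains to treat unbounded kernels. In both cases (i) and (ii), $\mathrm{HSIC}_n\le P_nB$ for some $P$-integrable function $B$:

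- Under (i), apply the triangle and Cauchy-Schwarz inequalities to (2). Since centering decreases second moments,
$$\mathrm{HSIC}_n\le P_n\|\phi\|^2\cdot P_n\|\psi\|^2\le\tfrac12P_n\big(\|\phi\|^4+\|\psi\|^4\big). \tag{4}$$
- Under (ii), let $L$ be the Lipschitz constant of $h$ for the sum metric on $S^4$. The $V$-statistic formula allows $B=|h(z_0,z_0,z_0,z_0)|+4L\rho(\cdot,z_0)$.

For $M\ge\mathrm{HSIC}$, convexity gives $(\mathrm{HSIC}_n-M)_+\le P_n[(B-M)_+]$. Hence
$$E|\mathrm{HSIC}_n-\mathrm{HSIC}|\le E\big|\min(\mathrm{HSIC}_n,M)-\mathrm{HSIC}\big|+P[(B-M)_+]. \tag{5}$$
The first term vanishes as $n\to\infty$ by bounded convergence. The second then vanishes as $M\to\infty$. ∎

### A.3 Proof of Corollary 1

Multiplying all weights by a constant rescales $\overline{\mathrm{HSIC}}_n$ and $\theta_n$ by the same factor. We may thus assume $\sum_u|w_{vu}|\le1$ for all $v$. For square-integrable Hilbert-valued functions $a$ on $\mathcal X$ and $b$ on $\mathcal Y$, put
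$$Q_n(a,b)=\frac1n\sum_{v\in V_n}\sum_uw_{vu}\,a(X_u)\otimes b(Y_v),\qquad R_n=Q_n-EQ_n .$$
Then
$$\overline{\mathrm{HSIC}}_n=\|Q_n(\phi,\psi)-Q_n(\phi,1)\otimes P_n\psi\|^2,$$
and $\theta_n$ is obtained by replacing each of these three averages by its expectation.

The map $R_n$ is bilinear. By Cauchy-Schwarz and B2,
$$E\|R_n(a,b)\|\le2\,\|a\|_{L_2}\|b\|_{L_2}\quad\text{for all }n. \tag{6}$$

If $f\in\mathcal G(\mathcal X)$ and $g\in\mathcal G(\mathcal Y)$, the product $f(x)g(y)$ belongs to $\mathcal G(S)$. For nonnegative weights, the count in (3) therefore gives
$$E\,R_n(f,g)^2\le\Delta^r/n+\bar\tau_r,$$
so $R_n(f,g)\to0$ in $L_1$. For signed weights, treat the positive and negative parts separately. Bilinearity, (6) and Lemma 1 with $p=2$ extend this convergence to all square-integrable $a$ and $b$.

In particular, $R_n(\phi,\psi)$ and $R_n(\phi,1)$ tend to zero in $L_1$. So does $P_n\psi-P\psi$, by Lemma 2. The three expectations are bounded in $n$, and $(C,a,b)\mapsto\|C-a\otimes b\|^2$ is uniformly continuous on bounded sets. Hence $\overline{\mathrm{HSIC}}_n-\theta_n\to0$ in probability.

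Finally, the argument for (4) and Jensen's inequality give
$$\overline{\mathrm{HSIC}}_n\le\frac1{2n}\sum_{v\in V_n}\Big(\sum_u|w_{vu}|\,\|\phi(X_u)\|^4+\|\psi(Y_v)\|^4\Big).$$
The coefficients on the right sum to at most one. For $M\ge0$, convexity therefore yields
$$E(\overline{\mathrm{HSIC}}_n-M)_+\le P[(\|\phi\|^4-M)_+]+P[(\|\psi\|^4-M)_+].$$
This bound does not depend on $n$ and tends to zero as $M\to\infty$. Truncating as in (5), with $M\ge\sup_n\theta_n$, gives convergence in $L_1$. ∎
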